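# The Noise Floor of Distributed Adaptive Gradient Tracking for Stochastic Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Liu, Lin and Xia bounded the optimality gap of a distributed Adam-type algorithm with gradient tracking by $O(1/T+\sigma^2)$, assuming bounded gradients and almost no momentum. We analyze the same algorithm without either restriction and identify the coefficient of $\sigma^2$. For $n$ nodes, positive semidefinite weights with spectral gap at least $\gamma$, and decay rates $\beta_1=1-\theta_1$, $\beta_2=1-\theta_2$, the worst-case coefficient at small stepsizes is

$$\frac{\min\{\theta_1,\theta_2\}}{n}+\frac{\theta_1^2}{\omega^2}\min\{\omega,\theta_2\},\qquad \omega=\max\{\theta_1,\gamma\}.$$

Our upper and lower bounds agree up to a factor depending only on the clipping ratio if $\theta_1\le\max\{\gamma,\theta_2\}$, and up to one further logarithm otherwise. Tuning $\beta_1$ and the stepsize removes the floor. For every $\beta_2$, it gives the optimal dimension-free rate $O(\sigma/\sqrt{nT})$ under bounded variance and arbitrary heterogeneity.

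## I. Introduction

Networks of nodes that learn from private data must cope with sampling noise and with differences between their local costs. Gradient tracking (GT) [1] addresses the second difficulty by maintaining a local estimate of the global gradient. On smooth non-convex problems, stochastic GT methods reach the rate $O(\sigma/\sqrt{nT})$ after a transient period [2], [3], and this rate is optimal [4], [5]. Normalized variants with a linear speedup in $n$ are also known [6], [7]. None of these methods scales the coordinates separately.

Coordinatewise scaling, as in Adam [8], correlates the stepsizes with the noise. This can prevent convergence [9], so guarantees for fixed decay rates contain a residual term [10], which we call the *noise floor*. On one machine the residual shrinks as $\beta_2\to1$ [11]. For bounded stepsizes it also shrinks as $\beta_1\to1$ [12]. A lower bound in terms of $\beta_2$ was recently given in [13].

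Over networks, the algorithms of [14]–[16] converge under bounded gradients. Those of [15], [16], which also compress their messages, attain $O(1/\sqrt{nT})$. Their stated transient times are at least of order $n^3/\gamma^4$, and the Adam variant in [16] requires $1-\beta_2=O(T^{-1/2})$. Carnevale et al. [17] combined Adam with GT for strongly convex costs. The closest work to ours is that of Han et al. [18], who proved the bound $O(1/T+\sigma^2)$ for a clipped version on non-convex problems. Their residual does not tend to zero under any admissible tuning, and it does not decrease with $n$.

We determine how much of this residual is real. Our contributions are the following.

- **(a)** We bound the optimality gap of the unmodified algorithm of [18] for all $\beta_1,\beta_2\in[0,1)$ (Theorem 1). The bound is independent of the dimension and needs neither bounded gradients nor bounded heterogeneity.
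- **(b)** We deduce the optimal rate $O(\sigma/\sqrt{nT})$ (Corollary 1). The transient time is $O(n^2/\gamma^2)$ if $\beta_2\ge\beta_1$ and $O(n^3/\gamma^2)$ for arbitrary $\beta_2$.
- **(c)** We show that both terms of the floor are attained (Theorem 2). The second term is a network effect that does not decrease with $n$: the tracker carries the noise of one node into the stepsizes of others.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $J=\mathbf 1_n\mathbf 1_n'/n$. For local vectors $x_{t,i}$, the symbol $x_t$ is their stack, $\bar x_t$ is their average, and $\tilde x_t=\mathbf 1_n\otimes\bar x_t$. An $n\times n$ matrix acts on stacks through its Kronecker product with $I_d$. "PSD" means symmetric positive semidefinite. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The constants $c_\kappa,C_\kappa$ depend only on $\kappa$.

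## II. Problem Formulation

The nodes $1,\dots,n$ minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. At iteration $t$, node $i$ observes $g_{t,i}=\nabla f_i(x_{t,i})+\eta_{t,i}$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*$ for some $f^*\in\mathbb R$.

**Assumption 2.** Given the past, $\eta_{t,1},\dots,\eta_{t,n}$ are independent, have mean zero, and have second moments at most $\sigma^2$.

**Assumption 3.** The weight matrix $A$ is doubly stochastic, and $\|A-J\|\le1-\gamma$ for some $\gamma\in(0,1]$.

**Remark 1.** Assumption 2 covers the usual model $g_{t,i}=\nabla F_i(x_{t,i},\xi_{t,i})$ with independent samples. For symmetric $A$, the norm $\|A-J\|$ is the spectral radius used in [18].

Performance is measured by the averaged optimality gap

$$\mathrm{Gap}_T=\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac{L^2}{n}\|x_t-\tilde x_t\|^2\Big].$$

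This is the metric of [18], with a factor $L^2$ that gives the two terms the same units.

## III. Algorithm Description

**Algorithm 1** (Han et al. [18]). Choose $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $0<v_{\min}\le v_{\max}$ and points $x_{1,i}$. Put $s_1=g_1$, $m_1=0$ and $v_1=s_1\odot s_1$. For $t\ge1$, update

$$\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)s_t,\\
v_{t+1}&=\mathrm{Clip}\big(\beta_2v_t+(1-\beta_2)s_t\odot s_t\big),\\
x_{t+1}&=Ax_t-\alpha\,\mathrm{diag}(v_{t+1})^{-1/2}m_{t+1},\\
s_{t+1}&=As_t+g_{t+1}-g_t.
\end{aligned}$$

Here $\odot$ is the entrywise product, and Clip projects each entry onto $[v_{\min},v_{\max}]$. The nodes exchange only $x$ and $s$, so their stepsizes need not agree.

Our results use the parameters

$$\theta_j=1-\beta_j,\qquad \omega=\max\{\theta_1,\gamma\},\qquad \kappa=\sqrt{v_{\max}/v_{\min}},\qquad \epsilon=\alpha L/\sqrt{v_{\min}},$$

together with

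$$\Phi(\delta)=\frac{\min\{\theta_1,\delta\}}n+\frac{\theta_1^2}{\omega^2}\min\{\omega,\delta\},\qquad \Lambda=1+\log^+\frac{\theta_1}{\max\{\gamma,\theta_2\}}.$$

We set $h=1$ if $A$ is PSD, and $h=\omega/\gamma$ otherwise. The initial point enters through $\Delta=f(\bar x_1)-f^*$ and

$$D=\frac1n\sum_{i}\Big(L^2\|x_{1,i}-\bar x_1\|^2+\|\nabla f_i(\bar x_1)-\nabla f(\bar x_1)\|^2\Big).$$

## IV. Convergence Analysis

We treat the rescaled noise as a disturbance and show that only its slowly varying part matters. The use of gains between sequences follows the small-gain approach of [1], and the shifted iterate below is a form of perturbed iterate analysis [19].

Sequences are zero for $t\le0$. The operator $q$ delays a sequence by one step, and

$$\|\zeta\|_T^2=\frac1{nT}\sum_{t=1}^T\mathbb E\|\zeta_t\|^2 .$$

Let $E_\theta=\theta(1-(1-\theta)q)^{-1}$ be the exponential moving average, and let $\mathcal R=\sum_{k\ge0}(A^k-J)q^k$. Then $s=\mathcal Sg$ and $m_{t+1}=(\mathcal Mg)_t$, where

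$$\begin{aligned}
\mathcal S&=(1-q)(I-qA)^{-1}=J+(1-q)\mathcal R,\\
\mathcal M&=E_{\theta_1}\mathcal S=E_{\theta_1}J+\theta_1(1-qE_{\theta_1})\mathcal R.
\end{aligned}\tag{1}$$

Write $\mathcal M=\sum_kM_kq^k$ and $P_t=\sqrt{v_{\min}}\,\mathrm{diag}(v_{t+1})^{-1/2}$. Define the momentum noise, its rescaled version, and the slow part of the latter by

$$e=\mathcal M\eta,\qquad w_t=P_te_t,\qquad b=E_\epsilon w.$$

The fast part is collected in $r_1=0$, $r_{t+1}=Ar_t-\frac\epsilon L(w_t-b_t)$. Let $\nabla\mathbf f(x_t)$ be the stack of the $\nabla f_i(x_{t,i})$. The shifted iterate $z=x-r$ then satisfies

$$z_{t+1}=Az_t-\tfrac\epsilon Lu_t,\qquad u=P\mathcal M\nabla\mathbf f(x)+b.\tag{2}$$

Finally, put

$$G_t=\mathbf 1_n\otimes\nabla f(\bar z_t),\qquad X=\|P^{1/2}G\|_T,\qquad \mathcal E=\|\mathcal M\nabla\mathbf f(x)-G\|_T.$$

All these norms are finite, because the gradients are Lipschitz and $\|P_t\|\le1$. In Lemmas 1–4, which are proved in Appendix B, Assumptions 1–3 hold and

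$$\epsilon\le\tfrac1{32}\min\{\theta_1,\gamma/h\}.\tag{3}$$

**Lemma 1** (Descent).

$$X^2\le\frac{L\Delta}{\epsilon T}+X\mathcal E+\sqrt\kappa\,X\|b\|_T+\frac\epsilon2\|u\|_T^2 .$$

**Lemma 2** (Consensus and tracking errors). We have

$$L\|z-\tilde z\|_T\le\frac\epsilon\gamma\|u\|_T+\sqrt{\frac D{\gamma T}},\qquad \mathcal E\le\frac18\|u\|_T+Y,$$

where $Y=2hL\|r\|_T+3h\sqrt{D/(\gamma T)}+\sqrt{2L\Delta/(\theta_1T)}$.

**Lemma 3** (Slow part of the noise). With $\delta=\max\{\epsilon,\theta_2\}$, we have $\|b\|_T^2\le Ch^2\Lambda\Phi(\delta)\sigma^2$.

**Lemma 4** (Fast part of the noise). We have $L^2\|r\|_T^2\le C\|b\|_T^2+Ch\Phi(\epsilon)\sigma^2$.

These estimates combine into the upper bound.

**Theorem 1.** Let Assumptions 1–3 and (3) hold. For all $\beta_1,\beta_2\in[0,1)$ and $T\ge1$,

$$\mathrm{Gap}_T\le C\kappa\Big(\frac{L\Delta}{\epsilon T}+\frac{h^2D}{\gamma T}\Big)+C\kappa^2h^4\Lambda\Big[\epsilon\Big(\frac1n+\frac{\theta_1^2}{\omega^2}\Big)+\Phi(\theta_2)\Big]\sigma^2 .$$

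*Proof.* By (2), $\|u\|_T\le X+\mathcal E+\|b\|_T$. Lemma 2 then gives

$$\|u\|_T\le\tfrac87(X+Y+\|b\|_T),\qquad \mathcal E\le\tfrac17(X+\|b\|_T)+\tfrac87Y.$$

Insert both bounds in Lemma 1 and use $\epsilon\le1/32$:

$$\big(1-\tfrac17-\tfrac3{49}\big)X^2\le\frac{L\Delta}{\epsilon T}+\tfrac87X\big(Y+\sqrt\kappa\|b\|_T\big)+\tfrac3{49}\big(Y^2+\|b\|_T^2\big).$$

Hence $X^2\le C\big(L\Delta/(\epsilon T)+Y^2+\kappa\|b\|_T^2\big)$.

Since $x=z+r$ and $P_t\succeq I/\kappa$, we have

$$\|\mathbf 1_n\otimes\nabla f(\bar x)\|_T\le\sqrt\kappa X+L\|r\|_T,\qquad \|x-\tilde x\|_T\le\|z-\tilde z\|_T+\|r\|_T.$$

Using Lemma 2 again, and $\epsilon\le\theta_1$, we obtain

$$\mathrm{Gap}_T\le C\kappa\Big(\frac{L\Delta}{\epsilon T}+\frac{h^2D}{\gamma T}+h^2L^2\|r\|_T^2+\kappa\|b\|_T^2\Big).$$

Lemmas 3 and 4 finish the proof, because $\Phi(\delta)\le\Phi(\epsilon)+\Phi(\theta_2)$ and $\Phi(\epsilon)=\epsilon(1/n+\theta_1^2/\omega^2)$. ∎

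**Corollary 1.** Let Assumptions 1–3 hold with $\sigma,\Delta>0$, and put $\varrho=L\Delta/(\sigma^2T)$. For $j\in\{1,2\}$ choose

$$\theta_1=32\epsilon=\min\big\{\gamma,\ \sqrt{n\varrho},\ (\gamma^j\varrho)^{1/(j+2)}\big\}.$$

Let $\beta_2$ be arbitrary if $j=1$, and let $\beta_2\ge\beta_1$ if $j=2$. Then

$$\mathrm{Gap}_T\le C\kappa^2\bigg[\sigma\sqrt{\frac{L\Delta}{nT}}+\sigma^2\Big(\frac{\varrho^{j+1}}{\gamma^j}\Big)^{\frac1{j+2}}+\frac{L\Delta+D}{\gamma T}\bigg].$$

For fixed $L,\Delta,D,\sigma$, the first term dominates after $O(n^3/\gamma^2)$ iterations if $j=1$, and after $O(n^2/\gamma^2)$ iterations if $j=2$.

*Proof.* Since $\theta_1\le\gamma$, we have $h=\Lambda=1$ for every $A$, and (3) holds. Both $\Phi(\epsilon)$ and $\Phi(\theta_2)$ are at most $\theta_1/n+\theta_1^{j+1}/\gamma^j$. Theorem 1 gives

$$\mathrm{Gap}_T\le C\kappa^2\Big[\sigma^2\Big(\frac\varrho{\theta_1}+\frac{\theta_1}n+\frac{\theta_1^{j+1}}{\gamma^j}\Big)+\frac D{\gamma T}\Big].$$

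Substituting $\theta_1$ proves the bound. Its second term is at most its first when $\varrho\le\gamma^2/n^{4-j}$. Its third term is at most its first after $O(n/\gamma^2)$ iterations. ∎

The next result, proved in Appendix C, shows that the term $\Phi(\theta_2)\sigma^2$ is unavoidable.

**Theorem 2.** Let $\kappa\ge2$, $n\ge2$, $\gamma\in(0,1/2]$, $\beta_1,\beta_2\in[0,1)$ and $L,\alpha_0>0$. Suppose that $\sigma^2\ge C_\kappa nv_{\min}/\min\{\theta_1,\theta_2\}$. Then there are a PSD matrix $A$ and a problem satisfying Assumptions 1–3 on which Algorithm 1, started at $x_1=0$, obeys

$$\mathbb E\|\nabla f(\bar x_t)\|^2\ge c_\kappa\Phi(\theta_2)\sigma^2\qquad\text{for all }t\ge1\text{ and }\alpha\in(0,\alpha_0].$$

The local costs are identical and convex, and the stochastic gradients are bounded. If $\beta_1\le\beta_2$, the noise is additive and i.i.d. over time.

**Remark 2** (Sharpness). In the setting of Theorem 2, consider the worst case of $\limsup_{\alpha\to0}\limsup_{T\to\infty}\mathrm{Gap}_T$ over all problems, dimensions and PSD networks satisfying Assumptions 1–3. It lies between

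$$c_\kappa\Phi(\theta_2)\sigma^2\qquad\text{and}\qquad C\kappa^2\Lambda\Phi(\theta_2)\sigma^2 .$$

Here $\Lambda=1$ if $\theta_1\le\max\{\gamma,\theta_2\}$. We do not know whether the logarithm is needed otherwise, and we do not claim that the dependence on $\kappa$ is sharp.

**Remark 3** (Comparison). With $1-\gamma=\|A-J\|$, the conditions of [18, Theorem 1] force $\epsilon\le\gamma^2/42$ and $\beta_1^2\le\alpha/108<1/108$. They therefore imply (3), so Theorem 1 covers every parameter choice admitted there. The transient times in Corollary 1 are shorter than those stated in [15], [16]. A non-adaptive method with accelerated communication has the still shorter transient time $O(n^{5/3}/\gamma)$ [3].

## V. Numerical Example

In the customary regime $\beta_1\le\beta_2$, the floor coefficient is $\Phi(\theta_2)=\theta_2(1/n+\theta_1^2/\omega^2)$. Adding nodes therefore helps only until $n\approx\omega^2/\theta_1^2$. The table evaluates this formula for $\gamma=1/2$ and $\beta_2=0.999$, where $\Lambda=1$. It does not report simulations.

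| | $\beta_1=0.5$ | $\beta_1=0.9$ | $\beta_1=0.99$ |
|---|---|---|---|
| $n=16$ | $1.1\times10^{-3}$ | $1.0\times10^{-4}$ | $6.3\times10^{-5}$ |
| $n=1024$ | $1.0\times10^{-3}$ | $4.1\times10^{-5}$ | $1.4\times10^{-6}$ |

A large network lowers the worst-case floor substantially only if the momentum is large.

## VI. Conclusion

We have replaced the $O(\sigma^2)$ residual of adaptive gradient tracking by an explicit function of the decay rates, the network size and the spectral gap, and have proved a corresponding lower bound. Suitable momentum removes the residual and yields the optimal rate without bounded gradients. The factor $\Lambda$, the sharp dependence on $\kappa$, and the floor at noise levels below the threshold of Theorem 2 remain open.

## Appendix A: Auxiliary Lemmas

The *gain* of a filter is its operator norm for $\|\cdot\|_T$.

**Lemma 5** (Basic relations).

(a) The gains of $E_\theta$, $\mathcal R$ and $\mathcal M$ are at most $1$, $1/\gamma$ and $2h$. If $A$ is PSD, the gain of $\mathcal S$ is at most $2$.

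(b) Each diagonal entry $p_t$ of $P_t$ satisfies $1/\kappa\le p_t\le1$ and $p_{t+1}\le p_t+\theta_2$.

*Proof.* (a) By Young's convolution inequality, $\sum_kK_kq^k$ has gain at most $\sum_k\|K_k\|$. Since $\|A^k-J\|\le(1-\gamma)^k$, this handles $E_\theta$ and $\mathcal R$. The two parts of $\mathcal M$ in (1) act on orthogonal subspaces, so its gain is at most $\max\{1,2\theta_1/\gamma\}$.

If $A$ is PSD, diagonalize it. At an eigenvalue $1-\lambda\in[0,1]$, the kernel of $\mathcal S$ is $1,-\lambda,-\lambda(1-\lambda),\dots$, whose absolute sum is at most $2$. Thus $\mathcal S$ and $\mathcal M$ have gain at most $2$.

(b) The range follows from clipping. Since $v_{t+1}\le v_{\max}$, we have $v_{t+2}\ge\beta_2v_{t+1}$. Hence $p_t\ge\sqrt{\beta_2}\,p_{t+1}\ge p_{t+1}-\theta_2$. ∎

The next lemma allows arbitrary dependence between stepsizes and noise. It only requires that the stepsizes cannot increase quickly.

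**Lemma 6.** Let $0<\epsilon\le\delta\le1$. Let $\xi_t$ be scalar square-integrable martingale differences, and let $p_t\in[0,1]$ be any random variables with $p_{t+1}\le p_t+\delta$.

(a) We have $\sum_{t\le T}\mathbb E\,|(E_\epsilon(p\xi))_t|^2\le1800\,\delta\sum_{t\le T}\mathbb E\xi_t^2$.

(b) If $(p_t,\xi_t)$ is stationary, then $|\mathbb E\,p_t\xi_t|\le15\sqrt{\delta\,\mathbb E\xi_t^2}$.

*Proof.* Cut $\{1,\dots,T\}$ into consecutive blocks $I_l$ of length $N=\lfloor1/\delta\rfloor\ge1/(2\delta)$, the last possibly shorter. Let $W_l$ be the largest absolute sum of $\xi$ over an initial segment of $I_l$. Doob's inequality gives $\mathbb EW_l^2\le4\sum_{t\in I_l}\mathbb E\xi_t^2$.

Consider weights $c_\tau\in[0,1]$ on such a segment, with $c_{\tau+1}\le c_\tau+2/N$, and append a final weight $0$. Their total variation equals the first weight plus twice the total increase, so it is at most $5$. Summation by parts yields

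$$\Big|\sum_\tau c_\tau\xi_\tau\Big|\le5W_l.\tag{4}$$

Taking $c_\tau=p_\tau$ on a full block gives $N|\mathbb Ep_t\xi_t|\le10\sqrt{N\mathbb E\xi_t^2}$ in the stationary case. This proves (b).

For (a), fix $t\in I_j$ and $l\le j$. Let $t'$ be the last index of $I_l$ not exceeding $t$. The weights $(1-\epsilon)^{t'-\tau}p_\tau$ increase by at most $\epsilon+\delta\le2/N$ per step. Therefore (4) gives

$$|(E_\epsilon(p\xi))_t|\le5\epsilon\sum_{l\le j}(1-\epsilon)^{N\max\{j-l-1,0\}}W_l.$$

Since $(1-\epsilon)^N\le1/(1+\epsilon N)$, this convolution kernel has sum at most $5\epsilon(2+1/(\epsilon N))\le15/N$. By Young's inequality, the sum of squares over $t$ is at most $N(15/N)^2\sum_lW_l^2$. Taking expectations proves (a). ∎

## Appendix B: Proofs of Lemmas 1–4

### I: Proof of Lemma 1

Averaging (2) over the nodes and using smoothness gives

$$f(\bar z_{t+1})\le f(\bar z_t)-\frac\epsilon{Ln}\langle G_t,u_t\rangle+\frac{\epsilon^2}{2Ln}\|u_t\|^2 .$$

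Sum over $t$, and use $z_1=x_1$ and $f\ge f^*$. Then substitute $u=PG+P(\mathcal M\nabla\mathbf f(x)-G)+b$. The claim follows from the Cauchy–Schwarz inequality, $P_t\preceq I$ and $\|G\|_T\le\sqrt\kappa X$. ∎

### II: Proof of Lemma 2

By (2), $z_{t+1}-\tilde z_{t+1}=(A-J)(z_t-\tilde z_t)-\frac\epsilon L(I-J)u_t$. The gain of $\mathcal R$ and the bound $\sum_k(1-\gamma)^{2k}\le1/\gamma$ give the first claim.

Since $J\nabla\mathbf f(\tilde z)=G$, (1) implies

$$\mathcal M\nabla\mathbf f(x)-G=\mathcal M\big(\nabla\mathbf f(x)-\nabla\mathbf f(\tilde z)\big)+E_{\theta_1}\mathcal R(1-q)\nabla\mathbf f(\tilde z)-\frac{\beta_1}{\theta_1}E_{\theta_1}(1-q)G.$$

The first term has norm at most $2hL(\|r\|_T+\|z-\tilde z\|_T)$.

For $t\ge2$, the increments of $\nabla\mathbf f(\tilde z_t)$ and $G_t$ have norm at most $\epsilon\|u_{t-1}\|$. At $t=1$ we have $\|(I-J)\nabla\mathbf f(\tilde z_1)\|^2\le nD$ and $\|G_1\|^2\le2nL\Delta$. The second and third terms therefore have norms at most

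$$\frac\epsilon\gamma\|u\|_T+\sqrt{\frac D{\gamma T}}\qquad\text{and}\qquad\frac\epsilon{\theta_1}\|u\|_T+\sqrt{\frac{2L\Delta}{\theta_1T}}.$$

By (3), the total coefficient of $\|u\|_T$ is at most $3h\epsilon/\gamma+\epsilon/\theta_1\le1/8$. ∎

### III: Proof of Lemma 3

Assumption 2 gives $\mathbb E\|K\eta_t\|^2\le\|K\|_F^2\sigma^2$ for every $n\times n$ matrix $K$. For a filter $\mathcal K=\sum_kK_kq^k$ we claim that

$$\|E_\epsilon P\mathcal K\eta\|_T^2\le\frac{C\sigma^2}n\min\Big\{\delta\Big(\sum_k\|K_k\|_F\Big)^2,\ \sum_k\|K_k\|_F^2\Big\}.\tag{5}$$

For fixed $k$, each entry of $K_k\eta_{t-k}$ is a martingale difference sequence. Apply Lemmas 5(b) and 6(a) to each entry, sum over the entries, and use the triangle inequality in $k$. This proves the first bound. By orthogonality over time, the second bound holds already for $\|\mathcal K\eta\|_T^2$.

Apply (5) to the two parts of $\mathcal M$ in (1).

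- For $E_{\theta_1}J$, we have $\sum_k\|K_k\|_F=1$ and $\sum_k\|K_k\|_F^2\le\theta_1$.
- For $\theta_1(1-qE_{\theta_1})\mathcal R$, Young's inequality bounds these sums by $2\sqrt n\,\theta_1/\gamma$ and $4n\theta_1^2/\gamma$.

Consequently,

$$\|b\|_T^2\le C\sigma^2\Big(\frac{\min\{\theta_1,\delta\}}n+\frac{\theta_1^2}{\gamma^2}\min\{\gamma,\delta\}\Big),\qquad \|e\|_T^2\le C\sigma^2\Big(\frac{\theta_1}n+\frac{\theta_1^2}\gamma\Big).\tag{6}$$

This proves the lemma whenever $h=\omega/\gamma$.

It remains to treat PSD $A$ with $\theta_1>\gamma$. In that case $\Phi(\delta)\ge\min\{\theta_1,\delta\}$. At an eigenvalue $1-\lambda$ of $A$, where $\lambda=0$ or $\gamma\le\lambda\le1$, the eigenvalue of $M_k$ is

$$\theta_1\beta_1^k-\sum_{l+l'=k-1}\theta_1\beta_1^l\,\lambda(1-\lambda)^{l'}.$$

In each summand, $l$ or $l'$ is at least $(k-1)/2$. The modulus of this eigenvalue is therefore at most $C(\theta_1e^{-\theta_1k/2}+\lambda e^{-\lambda k/2})$. Also, the sum of its squares over $k$ is at most $4\theta_1$, because the kernel of $\mathcal S$ has absolute sum at most $2$. Together these facts give

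$$\frac1n\sum_k\big(\theta_1^{-1}+k+\gamma k^2\big)\|M_k\|_F^2\le C.\tag{7}$$

If $\delta\ge\theta_1$, the second bound in (5) suffices. Otherwise split $\mathcal M$ at $k=1/\delta$. By (7) and the second bound in (5), the part with $k\ge1/\delta$ contributes at most $C\delta\sigma^2$. For the other part, (7) and the Cauchy–Schwarz inequality give

$$\frac1n\Big(\sum_{k<1/\delta}\|M_k\|_F\Big)^2\le C\sum_{k<1/\delta}\frac1{\theta_1^{-1}+k+\gamma k^2}\le C\Lambda.$$

Indeed, the ranges $k\le1/\theta_1$ and $k>1/\gamma$ each contribute at most $2$, and the remaining terms are bounded by a harmonic sum. The first bound in (5) completes the proof. ∎

### IV: Proof of Lemma 4

The definition of $b$ gives $\epsilon(w-b)=(1-\epsilon)(1-q)b$. Hence

$$Lr=-(1-\epsilon)q\mathcal Sb=-(1-\epsilon)qJb-\epsilon q\mathcal R(w-b).$$

For PSD $A$, the first form gives $L\|r\|_T\le2\|b\|_T$. Otherwise the second form gives $L\|r\|_T\le\|b\|_T+2(\epsilon/\gamma)\|e\|_T$. In that case (3) implies $\epsilon^2/\gamma^2\le\epsilon/\omega$. By (6), $(\epsilon/\gamma)^2\|e\|_T^2\le Ch\Phi(\epsilon)\sigma^2$. ∎

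## Appendix C: Proof of Theorem 2

Write $\Phi(\theta_2)=\Phi_1+\Phi_2$, where

$$\Phi_1=\frac{\min\{\theta_1,\theta_2\}}n,\qquad \Phi_2=\frac{\theta_1^2}{\omega^2}\min\{\omega,\theta_2\}.$$

We build one example for each term. Rare large gradients are the classical obstruction for Adam [9], and [13] combines them with a cost that is linear on a half-line. We use both devices and follow their effect through the tracker. After rescaling the gradients, we may assume $v_{\min}=1$ and $v_{\max}=\kappa^2$.

### I: Reduction to a stationary bias

Take $d=1$ and $g_{t,i}=\mu+\eta_{t,i}$ with $\mu\ne0$. In our examples, $(\eta_t)_{t\in\mathbb Z}$ is bounded and satisfies Assumption 2 with a variance bound $\sigma_0^2$. Each $\eta_t$ is a fixed function of finitely many current and past terms of an i.i.d. sequence.

The kernels in (1) decay geometrically, and the update of $v$ is a $\beta_2$-contraction. Starting in the remote past therefore gives a stationary ergodic solution with $s=\mu\mathbf 1_n+\mathcal S\eta$ and $m_{t+1}=\mu\mathbf 1_n+e_t$. The actual $(s,m,v)$ approaches it geometrically. For this solution put

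$$\ell_{t,i}=1-v_{t+1,i}^{-1/2},\qquad \mathcal B=\frac1n\sum_i\mathbb E[\ell_{t,i}e_{t,i}].$$

**Lemma 7.** Suppose $\mathcal B/\mu\ge2$ and $\sigma\ge\sigma_0$. Then there is a problem with identical convex costs, bounded stochastic gradients and variance at most $\sigma^2$ such that $\mathbb E\|\nabla f(\bar x_t)\|^2\ge\mu^2\sigma^2/(4\sigma_0^2)$ for all $t$ and all $\alpha\le\alpha_0$.

*Proof.* The stationary mean of $\mu(\bar x_{t+1}-\bar x_t)$ is at least $\alpha(\mu\mathcal B-\mu^2)>0$. By the ergodic theorem, $\mu\bar x_t\to+\infty$ almost surely. The differences $x_{t,i}-\bar x_t$ are bounded, and $x_t/\alpha$ does not depend on $\alpha$. Hence there is $Z$ such that, with probability at least $1/2$, we have $\mu x_{t,i}\ge-Z$ for all $t$, $i$ and $\alpha\le\alpha_0$.

Let $f'=\mu$ on the half-line $\{\mu x\ge-Z\}$. Outside it, let $f'$ go linearly to $0$ with slope $L$ and then stay at $0$. This $f$ is convex, $L$-smooth, Lipschitz and bounded below. With $f_i=f$, the trajectory is unchanged on the above event, so $\mathbb Ef'(\bar x_t)^2\ge\mu^2/2$.

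Finally, take $\lfloor\sigma^2/\sigma_0^2\rfloor$ independent copies as coordinates. The algorithm treats them separately. ∎

We record three properties of the clipped recursion. Put $\ell_*=1-1/\kappa$. The definition of Clip and the concavity of $1-v^{-1/2}$ give

$$v_{t+1}\ge\beta_2v_t+\theta_2\min\{s_t^2,\kappa^2\},\qquad \ell_t\ge\ell_*\frac{v_{t+1}-1}{\kappa^2-1}.\tag{8}$$

Next, $\sqrt{v_{t+1}}$ is the clipped Euclidean norm of $(\sqrt{\beta_2v_t},\sqrt{\theta_2}s_t)$. For two inputs $s$ and $s^\circ$, iterating the triangle inequality gives

$$|\ell_t-\ell_t^\circ|^2\le\Big(\sqrt{v_{t+1}}-\sqrt{v^\circ_{t+1}}\Big)^2\le\sum_{l\ge0}\theta_2\beta_2^l(s_{t-l}-s^\circ_{t-l})^2.\tag{9}$$

Finally, let $\xi$ be scalar martingale differences, jointly stationary with $\ell$. For a scalar kernel $\phi$, Lemma 6(b) and the Cauchy–Schwarz inequality give

$$|\mathbb E[\ell_{t,i}(\phi*\xi)_t]|\le15\min\big\{\sqrt{\theta_2}\|\phi\|_1,\|\phi\|_2\big\}\sqrt{\mathbb E\xi_t^2}.\tag{10}$$

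### II: The term $\Phi_1$

Take $A=J$. Then

$$s_{t,i}=g_{t,i}-g_{t-1,i}+\bar g_{t-1},\qquad M_0=\theta_1I,\qquad M_k=\theta_1\beta_1^{k-1}(J-\theta_1I)\quad(k\ge1).$$

Let $\theta=\min\{\theta_1,\theta_2\}$ and $N=\lceil1/(2\theta)\rceil\le1/\theta$. For a small $\nu\le1/(600\kappa)$, set

$$\pi=\nu\theta/n,\qquad H=300\kappa n/\theta,\qquad \mu=\pi H/50.$$

Let $B_{t,i}$ be Bernoulli($\pi$) and let $\zeta_{t,i}$ be uniform on $\{\pm\kappa\}$, all independent. Call $B_{t,i}=1$ a *spike*. Define

$$\eta_{t,i}=H(B_{t,i}-\pi)+\chi_t\zeta_{t,i}.$$

If $\beta_1\le\beta_2$, then $\chi_t=0$. Otherwise $\chi_t$ is the indicator of a spike at some node during $[t-N,t-1]$. We may take $\sigma_0^2=\pi H^2+\kappa^2\le C_\kappa n/\theta$.

*Without recent spikes.* Let $N'=\lceil\log(2\kappa^2)/\theta_2\rceil$. If there is no spike during $[t-N-N',t]$, then $|s_{\tau,i}|\le\pi H\le1/2$ in the last $N'$ steps. Hence $v_{t+1,i}\le\max\{1,\beta_2^{N'}\kappa^2+1/4\}=1$. It follows that

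$$\mathbb E\ell_{t,i}\le n\pi(N+N'+1)\le C_\kappa\nu .$$

*After a spike.* Condition on $B_{0,j}=1$. With probability at least $1-3\nu$ there is no other spike at times $-1,0,1$. Condition on this event too. Then $|s_{0,j}|$ and all $|s_{1,i}|$ are at least $H/n-3\kappa-1\ge\kappa/\sqrt{\theta_2}$. Thus $\ell_{0,j}=\ell_*$, and $v_{2,i}=\kappa^2$ for all $i$.

For $1\le k\le N$, the conditional mean of $v_{k+1,i}$ is at least $\kappa^2/2$:

- If $\beta_1\le\beta_2$, this follows from $\beta_2^{N-1}\ge1/2$.
- Otherwise $\chi_k=1$, and the independent term $\zeta_{k,i}$ makes $|s_{k,i}|\ge\kappa$ with probability at least $1/2$. The claim follows from (8) by induction.

By (8) and $\kappa\ge2$, the conditional mean of $\ell_{k,i}$ is at least $1/6$.

*The bias.* We have

$$\mathbb E[\ell_{k,i}(B_{0,j}-\pi)]=\pi\big(\mathbb E[\ell_{k,i}\mid B_{0,j}=1]-\mathbb E\ell_{0,i}\big).\tag{11}$$

Since $\sum_kM_k=J$ and $\beta_1^N\le e^{-1/2}$, the spikes contribute to $\mathcal B$ at least

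$$\pi H\Big[\theta_1(1-3\nu)\ell_*-\theta_1\ell_*+(1-3\nu)\frac{1-\beta_1^N}6-C_\kappa\nu\Big]\ge\pi H\Big(\frac1{16}-C_\kappa\nu\Big).$$

Moreover, $\mathbb E\chi_t\le\nu$ and $\sum_{k,j}|[M_k]_{ij}|\le3$. So the term $\chi\zeta$ contributes at most $3\kappa\nu=\pi H/100$ in modulus.

Fix $\nu$ small in terms of $\kappa$. Then $\mathcal B\ge\pi H/25=2\mu$. Since $\mu=6\kappa\nu$, we obtain

$$\mu^2/\sigma_0^2\ge c_\kappa\Phi_1.\tag{12}$$

### III: Response to a spike at another node

For $\lambda\in(0,1/2]$ and $k\ge0$, let $a_k=(1-\lambda)^k-(1-2\lambda)^k$, and let $a_k=0$ for $k<0$. Put

$$\dot a_k=a_k-a_{k-1},\qquad U=E_{\theta_1}a,\qquad y_k=U_k-U_{k-1}=\theta_1(a_k-U_{k-1}).$$

Given $S\ge1$, let $H=\sqrt{S/\lambda}$. Define $V_k=1$ for $k\le0$ and

$$V_k=\mathrm{Clip}(\beta_2V_{k-1}+\theta_2H^2\dot a_k^2),\qquad \ell^\circ_k=1-V_k^{-1/2},\qquad \mathcal L=\sum_k\ell_k^\circ y_k.$$

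**Lemma 8.** One can choose $\lambda\in[\gamma,1/2]$ and $S\ge1$ with $\lambda\asymp\omega$ and $S\asymp1/\min\{\lambda,\theta_2\}$ such that $|\mathcal L|\ge c_0\theta_1/\lambda$, where $c_0\in(0,1]$ is absolute.

*Proof.* For $k\ge1$ we have $\dot a_k=2\lambda(1-2\lambda)^{k-1}-\lambda(1-\lambda)^{k-1}$, so $|\dot a_k|\le\lambda(1-\lambda)^{k-1}$. Hence

$$\sum_k\dot a_k^2\le\lambda,\qquad \sum_ka_k=\sum_kU_k=\frac1{2\lambda},\qquad 0\le U_k\le\frac{\theta_1}{2\lambda},\qquad V_k\le1+\theta_2S.$$

We distinguish three cases. The absolute constants $c_1,c_2,c_3\le1$ are fixed along the way.

*Case 1: $\theta_2\le c_1\theta_1$.* Take $\lambda=\min\{\omega,1/2\}$ and $S=1/\theta_2$. Then $V_k\le2$, so the upper threshold is inactive and $V_{k+1}-V_k\ge\dot a_{k+1}^2/\lambda-2\theta_2$. On $[1,2]$, the derivative of $1-v^{-1/2}$ lies in $[1/6,1/2]$. Summation by parts gives

$$-\mathcal L=\sum_k(\ell^\circ_{k+1}-\ell^\circ_k)U_k\ge\frac1{6\lambda}\sum_k\dot a_{k+1}^2U_k-\frac{\theta_2}{2\lambda}.$$

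For $2/\lambda\le k\le6/\lambda$, we have $(1-2\lambda)^k\le e^{-2}(1-\lambda)^k$ and $(1-\lambda)^k\ge4^{-6}$. In this range $a_k\ge c$ and $|\dot a_{k+1}|\ge c\lambda$.

Since $\theta_1\le2\lambda$, it follows that $U_k\ge c(1-e^{-\theta_1/\lambda})\ge c\theta_1/\lambda$ for $4/\lambda\le k\le6/\lambda$. There are at least $1/\lambda$ such indices. Thus $-\mathcal L\ge(c_1\theta_1-\theta_2/2)/\lambda$ for an absolute $c_1$. This fixes $c_1$ and settles the case.

*Case 2: $\theta_2>c_1\theta_1$ and $\theta_1\le c_2$.* First consider any $\lambda\le1/2$ and any $S\ge16/\lambda$. Let $k_0=1+\lfloor1/(8\lambda)\rfloor$. For $1\le k\le k_0$ we have $\dot a_k\ge\lambda/2$, so $H^2\dot a_k^2\ge\lambda S/4\ge4$. By induction,

$$V_k\ge\min\big\{4,\ 1+(\lambda S/4-1)(1-\beta_2^k)\big\}.$$

For $k_0/2\le k\le k_0$, we get $\ell_k^\circ\ge c\min\{1,\theta_2S\}$ and $a_k\ge1/32$. Therefore $\sum_k\ell_k^\circ a_k\ge c_3\min\{1,\theta_2S\}/\lambda$ for an absolute $c_3$.

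If $V_k>1$, then $V_k-V_{k-1}\le\theta_2(H^2\dot a_k^2-1)$. Otherwise $V_k-V_{k-1}\le0$. Summing these inequalities shows that $V_k>1$ for at most $S$ indices. Hence $\sum_k\ell_k^\circ\le S\min\{1,\theta_2S\}$, and

$$\mathcal L=\theta_1\sum_k\ell_k^\circ(a_k-U_{k-1})\ge\frac{\theta_1}\lambda\min\{1,\theta_2S\}\Big(c_3-\frac{\theta_1S}2\Big).$$

Now take $c_2=c_3/32$, $\lambda=\max\{\gamma,\theta_1/(2c_2)\}$ and $S=\max\{16/\lambda,c_1c_3/\theta_2\}$. Then $\theta_1S\le c_3$ and $\theta_2S\ge c_1c_3$, which settles the case.

*Case 3: $\theta_2>c_1\theta_1$ and $\theta_1>c_2$.* Take $\lambda=1/2$ and $S=3$. Then $H^2\dot a_1^2=3/2$, and $H^2\dot a_k^2\le3/8$ for $k\ge2$. So $V_1=1+\theta_2/2$ and $V_k=1$ for $k\ge2$. Thus $\mathcal L=\ell_1^\circ\theta_1/2\ge\theta_1\theta_2/24\ge c\theta_1$. ∎

### IV: The term $\Phi_2$

Suppose that $\Phi_2\ge K\Phi_1$. Since $\Phi_2\le n\Phi_1$, this implies $n\ge K$. The constants $\nu\le1$, $R\ge\kappa$, $n_0\ge2$ and $K\ge n_0$ will be chosen in this order, depending only on $\kappa$.

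Take $\lambda,S,H$ from Lemma 8. Form $\lfloor n/n_0\rfloor$ groups of $n_0$ nodes, and leave the remaining nodes as singletons. Let $Q$ average within each block, and put

$$A=(1-2\lambda)I+\lambda Q+\lambda J.$$

This matrix is doubly stochastic and PSD, $\|A-J\|\le1-\lambda\le1-\gamma$, and

$$A^k=\big(1-(1-\lambda)^k\big)J+a_kQ+(1-2\lambda)^kI.$$

It follows that $M_k=\phi_kJ+y_kQ+\hat y_kI$. Here $\phi$ is the kernel of $qE_{\theta_1}E_\lambda$, and $\hat y$ is defined as $y$ was, with $(1-2\lambda)^k$ in place of $a_k$. By Young's inequality,

$$\|\phi\|_1=1,\quad \|\phi\|_2\le\sqrt{\theta_1},\quad \|y\|_1,\|\hat y\|_1\le\frac{\theta_1}\lambda,\quad \|y\|_2,\|\hat y\|_2\le\frac{2\theta_1}{\sqrt\lambda}.\tag{13}$$

Both $y$ and $\hat y$ sum to zero.

In each group choose one *source*, and call the other members *receivers*. Only the sources have noise:

$$\eta_{t,j}=n_0H(B_{t,j}-\pi)+\zeta_{t,j},\qquad \pi=\nu^2/S.$$

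Here $B_{t,j}$ is Bernoulli($\pi$) and $\zeta_{t,j}$ is uniform on $[-R,R]$, all independent. Set

$$\Gamma=\pi H\theta_1/\lambda\asymp\nu^2\sqrt{\Phi_2/\lambda},\qquad \mu=\mathrm{sign}(\mathcal L)\,c_0\Gamma/16.$$

Note that $\pi H^2=\nu^2/\lambda$, and that $\pi H$ and $|\mu|$ are at most $C\nu^2$. By linearity of $e=\mathcal M\eta$, the bias $\mathcal B$ splits into four parts.

*(i) Spikes through $\phi J$.* The network average of the spike noise has variance at most $n_0\nu^2/(\lambda n)$. By (10) and (13), this part has modulus at most

$$C\nu\sqrt{n_0\Phi_1/\lambda}\le C\Gamma\nu^{-1}\sqrt{n_0/K}.$$

*(ii) Uniform noise.* The entries of $J\zeta$ and $Q\zeta$ have standard deviations at most $R/\sqrt{nn_0}$ and $R/n_0$. The vector $\zeta$ itself is nonzero on at most a fraction $1/n_0$ of the nodes. By (10) and (13), this part has modulus at most

$$CR\sqrt{\Phi_2/n_0}\le C\Gamma\nu^{-2}R/\sqrt{n_0}.$$

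*(iii) Spikes through $yQ+\hat yI$, at a source $j$.* The variable $\zeta_{t,j}$ enters $s_{t,j}$ with coefficient one and is independent of the other terms. Hence $\Pr(|s_{t,j}|<\kappa\mid B_{0,j}=1)\le\kappa/R$ for all $t$. By (8),

$$0\le\ell_*-\mathbb E[\ell_{k,j}\mid B_{0,j}=1]\le\kappa/R.$$

Apply (11). The kernels sum to zero, so terms constant in $k$ cancel. After averaging over the nodes, this part has modulus at most $n_0^{-1}(1+n_0)\Gamma\kappa/R\le2\Gamma\kappa/R$.

*(iv) Spikes through $yQ$, at a receiver $i$ with source $j$.* Given $B_{0,j}=1$, the difference $s_{t,i}-H\dot a_t$ is the sum of three terms:

- a centered term of standard deviation at most $2(\nu+R/n_0)$;
- the term $\mu-\pi H\dot a_t$, of modulus at most $C\nu^2$;
- the term $\frac{n_0}n(1-\pi)H\lambda(1-\lambda)^{t-1}$, present for $t\ge1$.

The weighted sum of squares in (9) of the last term is at most $(n_0/n)^2S\min\{\lambda,\theta_2\}\le C(n_0/K)^2$. Thus (9) gives

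$$\big|\mathbb E[\ell_{k,i}\mid B_{0,j}=1]-\ell_k^\circ\big|\le C(\nu+R/n_0+n_0/K).$$

Let $\varphi\ge1/4$ be the fraction of nodes that are receivers. By (11) and $\sum_ky_k=0$, this part differs from $\varphi\pi H\mathcal L$ by at most $C\Gamma(\nu+R/n_0+n_0/K)$.

Adding the four parts gives

$$|\mathcal B-\varphi\pi H\mathcal L|\le C\Gamma\Big(\nu+\frac\kappa R+\frac R{\nu^2\sqrt{n_0}}+\frac1\nu\sqrt{\frac{n_0}K}\Big).$$

Choose $\nu,R,n_0,K$ successively so that the right side is at most $c_0\Gamma/8$. Lemma 8 gives $\varphi\pi H|\mathcal L|\ge c_0\Gamma/4$, so $\mathcal B/\mu\ge2$. We may take $\sigma_0^2=n_0^2\nu^2/\lambda+R^2\le C_\kappa/\lambda$, and therefore

$$\mu^2/\sigma_0^2\ge c_\kappa\Phi_2.\tag{14}$$

### V: Completion of the proof

If $\Phi_2<K\Phi_1$, use the example of Part II and (12). Otherwise use the example of Part IV and (14). In both cases $\sigma_0^2\le C_\kappa n/\min\{\theta_1,\theta_2\}\le\sigma^2$ and $\mu^2/\sigma_0^2\ge c_\kappa(\Phi_1+\Phi_2)$. Lemma 7 gives the stated bound. The noise depends on the past only through $\chi_t$ in Part II, which vanishes when $\beta_1\le\beta_2$. ∎
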